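\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\allowdisplaybreaks
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}[thm]{Problem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\df}{\operatorname{def}}

\begin{document}
\title{The Continuous-Time Limit of Controlled Fully Coupled FBS$\Delta$Es under Generalized Monotonicity and Its Dependence on the Noise Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the limit of the optimal value of a controlled fully coupled forward-backward stochastic difference equation (FBS$\Delta$E) as the time step tends to zero. The noise is scalar and i.i.d.\ with mean zero and variance one, and the control domain is compact. The coefficients are deterministic, time-independent and Lipschitz, and satisfy a generalized monotonicity condition. The costs have gradients of at most linear growth, and the diffusion coefficient and running cost are asymptotically homogeneous in $z$. No convexity is assumed. We prove that the values converge. For two-point noise the limit is the value of the Brownian problem. For every other noise it is the value of a Brownian problem with additional instantaneous draws from the noise law. We then classify the laws that give the same limit for all such problems, in all dimensions. Two laws without an atom at zero do so if and only if they are equal or both are two-point laws. Thus the invariance principle fails, and a scalar indefinite linear-quadratic example shows that even Gaussian noise can give the wrong limit. A penalty on the orthogonal martingale restores the Brownian limit for every noise law.
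\end{abstract}

\section{Introduction}

The optimal control of forward-backward stochastic differential equations (FBSDEs) goes back to Peng \cite{Peng} and, for fully coupled systems, to Wu \cite{Wu}. Solvability on an arbitrary horizon rests on the monotonicity conditions of Hu and Peng \cite{HP} and Peng and Wu \cite{PW}, which Yu \cite{Yu} enlarged to the domination-monotonicity framework.

A parallel theory now exists in discrete time. Ji and Liu \cite{JL} obtained a maximum principle for controlled FBS$\Delta$Es. Niu, Meng, Li and Tang \cite{NMLT} proved solvability under a discrete form of Yu's conditions, and Niu, Moon and Meng \cite{NMM} derived necessary and sufficient optimality conditions in that setting. In \cite{NMM} only the first two conditional moments of the noise $w_k$ are prescribed. The backward variable enters the dynamics only through the conditional expectations of $y_{k+1}$ and $y_{k+1}w_k$. One reason given there for studying this model is that continuous systems are discretized in practice. This raises a basic question. Does the discrete control problem approximate the continuous one, and if not, what is its limit?

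Existing results suggest that the noise law should not matter. For controlled forward diffusions, matching two moments suffices for convergence of the values; see Kushner and Dupuis \cite{KD} and the recent estimates of Javeed and Milz \cite{JM}. For a fixed backward equation, Briand, Delyon and M\'emin \cite{BDM} proved convergence under general martingale approximations of Brownian motion. Tanaka \cite{Tan} showed, for smooth data and finite-state noise with vanishing third moment, that the orthogonal martingale is at most of order $h^{1/2}$ in the step size $h$. For a fixed coupled equation, Euler schemes were analyzed by Bender and Zhang \cite{BZ}, Reisinger, Stockinger and Zhang \cite{RSZ}, and X.~Zhang \cite{XZ}. These results on backward equations do not apply to optimal values, because the optimal control changes with $h$ and may become irregular.

This paper answers the question for scalar i.i.d.\ noise and compact control domains, under Assumptions \ref{A1} and \ref{A2} below. There are three main results.
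\begin{enumerate}
\item \emph{The values converge} (Theorem \ref{limit}). For two-point noise the limit is the Brownian value. Otherwise it is the value of an FBSDE control problem with instantaneous draws from the noise law.
\item \emph{The limit nearly determines the noise law} (Theorem \ref{class}). Call two laws equivalent if they give the same limit for all data. The two-point laws form one class, and the three-point laws with an atom at zero form a second. Any two other laws are equivalent exactly when they agree after the atom at zero is removed and the variance is renormalized. Only the first class always gives the Brownian value.
\item \emph{The discretization can be corrected} (Theorem \ref{penalty}). Adding a fixed multiple of the norm of the orthogonal martingale to the cost gives convergence to the Brownian value for every noise law.
\end{enumerate}
Theorem \ref{nogap} gives two cases in which no correction is needed. One is that the Brownian problem satisfies the sufficient maximum principle.

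Two effects cause the discrepancy. If the noise takes three or more values, later decisions can depend on a function of $w_k$ that is orthogonal to $1$ and $w_k$. This gives the controller a lottery that the coefficients at step $k$ do not see. Later decisions can also depend strongly on the single variable $w_k$. Then $z$ has size $h^{-1/2}$, and the forward state jumps by a multiple of $w_k$. No central limit theorem acts on such a jump.

The closest phenomena that we know of occur in economics. Fudenberg and Levine \cite{FL} showed that limits of repeated games with frequent signals depend on the approximating signal process. Sadzik and Stacchetti \cite{SS} computed limits of agency models that depend on the information structure. In those models hidden actions change the distribution of the signal, and the effect comes from statistical inference. Here the noise is uncontrolled and fully observed.

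Some of our tools are borrowed. Lemma \ref{stab} combines the continuation method \cite{HP,PW,Yu} with a posteriori estimates in the spirit of \cite{BS,RSZ}. Lemma \ref{UI} uses Widman's hole-filling device \cite{Wid}. The use of weakly stable quadratic relations in Section \ref{s4} is inspired by compensated compactness \cite{Tar}. The two main new steps are a Gaussian coupling that preserves orthogonal martingales (Lemma \ref{couple} and Proposition \ref{lower}) and a rigidity theorem for martingale transforms (Lemma \ref{struct} and Proposition \ref{first}).

Section \ref{s2} introduces the models and the basic estimates. Section \ref{s3} identifies the limit, and Section \ref{s4} classifies the noise laws. Section \ref{s5} solves a linear-quadratic example, and Section \ref{s6} concludes.

\section{Notations and Preliminaries}\label{s2}

A \emph{noise law} is a probability measure on $\R$ with mean zero and variance one. It is \emph{two-point} if its support has two elements. We write $\|\cdot\|_2$ for $L^2$ norms and $W_2$ for the quadratic Wasserstein distance.

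The \emph{data} consist of a horizon $T>0$, a dimension $d$, a nonempty compact subset $U$ of a Euclidean space, and deterministic maps
\[
\Gamma=(f,b,\sigma):\R^{3d}\times U\to\R^{3d},\quad \Lambda,\Phi:\R^d\to\R^d,\quad l:\R^{3d}\times U\to\R,\quad \varphi,\gamma:\R^d\to\R .
\]
We write $\theta=(x,y,z)$ and fix $u_\circ\in U$. The following assumptions hold throughout, with some constant $L$.

\begin{ass}\label{A1}
(i) The maps $\Gamma,\Lambda,\Phi$ are $L$-Lipschitz. Each $g\in\{l,\varphi,\gamma\}$ satisfies $|g(s)-g(\bar s)|\le L(1+|s|+|\bar s|)|s-\bar s|$.

(ii) For every $z$ the following limits exist:
\[
\sigma^\infty(z)=\lim_{t\to\infty}t^{-1}\sigma(0,0,tz,u_\circ),\qquad l^\infty(z)=\lim_{t\to\infty}t^{-2}l(0,0,tz,u_\circ).
\]
\end{ass}

\begin{ass}\label{A2}
Let hats denote differences between two arbitrary points $\theta,\bar\theta$, at the same $u$. The quantities
\[
D=-\langle\hat\Gamma,\hat\theta\rangle,\qquad D_\Lambda=-\langle\hat\Lambda,\hat y\rangle,\qquad D_\Phi=\langle\hat\Phi,\hat x\rangle
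\]
are nonnegative, and one of the following cases holds.

Case 1: $|\hat b|^2+|\hat\sigma|^2\le L(|\hat x|^2+D)$ and $|\hat\Lambda|^2\le LD_\Lambda$.

Case 2: $|\hat f|^2\le L(|\hat y|^2+|\hat z|^2+D)$ and $|\hat\Phi|^2\le LD_\Phi$.
\end{ass}

Assumption \ref{A2} follows from the domination-monotonicity conditions of \cite{NMM,Yu}. Their version with reversed signs reduces to it through $(y,z)\mapsto(-y,-z)$. Assumption \ref{A1}(ii) holds for all linear-quadratic data.

The maps $\sigma^\infty$ and $l^\infty$ are positively homogeneous of degrees one and two. They inherit the bounds in Assumption \ref{A1}(i). By equicontinuity the limits defining them are uniform on the unit sphere. Hence, for every $\delta>0$,
\begin{equation}\label{rec}
|\sigma(\theta,u)-\sigma^\infty(z)|^2+|l(\theta,u)-l^\infty(z)|\le\delta|z|^2+C_\delta(1+|x|^2+|y|^2).
\end{equation}
Scaling Assumption \ref{A2} gives $D^\infty:=-\langle\hat\sigma^\infty,\hat z\rangle\ge0$. In Case 1 it also gives $|\hat\sigma^\infty|^2\le LD^\infty$.

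\paragraph{The discrete model.}
Let $w_0,w_1,\dots$ be i.i.d.\ with noise law $\mu$. Put $h=T/N$ and $\E_k=\E[\,\cdot\mid w_0,\dots,w_{k-1}]$. A control is a $U$-valued sequence in which $u_k$ is a Borel function of $w_0,\dots,w_{k-1}$. In diffusive scaling, the system and cost of \cite{NMM} are
\begin{equation}\label{disc}
\left\{\begin{aligned}
&x_{k+1}=x_k+hb(\theta_k,u_k)+\sqrt h\,\sigma(\theta_k,u_k)w_k,\qquad y_k=y'_{k+1}-hf(\theta_k,u_k),\\
&y'_{k+1}=\E_ky_{k+1},\qquad z_k=h^{-1/2}\E_k[y_{k+1}w_k],\qquad\theta_k=(x_k,y'_{k+1},z_k),\\
&x_0=\Lambda(y_0),\qquad y_N=\Phi(x_N),
\end{aligned}\right.
\end{equation}
\[
J_N(u)=\E\Big[\varphi(x_N)+\gamma(y_0)+\sum_{k<N}h\,l(\theta_k,u_k)\Big],\qquad V_N^\mu=\inf_uJ_N(u).
\]
The \emph{orthogonal increments} $\eta_k=y_{k+1}-y'_{k+1}-\sqrt h\,z_kw_k$ satisfy $\E_k\eta_k=\E_k[\eta_kw_k]=0$. We put $\|\eta\|^2=\E\sum|\eta_k|^2$. If $\mu$ is two-point, every function of $w_k$ is affine, so $\eta=0$.

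\paragraph{The continuous model with draws.}
Choose $n\ge0$ and deterministic times $0\le t_1\le\dots\le t_n\le T$. Let $W$ be a scalar Brownian motion. At time $t_i$ a \emph{draw} $(w_i,g_i)$ is revealed, where $w_i\sim\mu$ and $g_i\sim\mathcal N(0,1)$. The process $W$ and all these variables are independent. Controls are progressively measurable for the filtration generated by $W$ and the draws. Let $\mathcal G_i$ be generated by $W$ up to $t_i$ and the first $i-1$ draws. With $\theta=(X,Y,Z)$, the system is
\begin{equation}\label{cont}
\left\{\begin{aligned}
&X_t=x_0+\int_0^tb(\theta_s,u_s)\,ds+\int_0^t\sigma(\theta_s,u_s)\,dW_s+\sum_{t_i\le t}\sigma^\infty(\zeta_i)w_i,\\
&Y_t=y_0+\int_0^tf(\theta_s,u_s)\,ds+\int_0^tZ_s\,dW_s+\sum_{t_i\le t}(\zeta_iw_i+\eta_i),\\
&x_0=\Lambda(y_0),\qquad Y_T=\Phi(X_T).
\end{aligned}\right.
\end{equation}
Here $y_0$ is deterministic, and $\zeta_i,\eta_i$ are part of the solution. The variable $\zeta_i$ is $\mathcal G_i$-measurable. The variable $\eta_i$ is $\mathcal G_i\vee\sigma(w_i,g_i)$-measurable, with $\E[\eta_i|\mathcal G_i]=\E[\eta_iw_i|\mathcal G_i]=0$. The cost is
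\[
J(u)=\E\Big[\varphi(X_T)+\gamma(y_0)+\int_0^Tl(\theta_t,u_t)\,dt+\sum_il^\infty(\zeta_i)\Big].
\]
Let $V^\mu$ be its infimum over $n$, the times and the control. For $n=0$, \eqref{cont} is the usual controlled FBSDE in the Brownian filtration. We call this the \emph{Brownian model} and denote its value by $V$. Clearly $V^\mu\le V$.

\begin{pro}
Find $\lim_{N\to\infty}V_N^\mu$ and determine how it depends on $\mu$.
\end{pro}

We compare the models through approximate solutions. A \emph{trial process} $S$ is a control together with processes of the form \eqref{cont}, with three changes. The term $\Gamma(\theta,u)$ is replaced by any square-integrable adapted process $\tilde\Gamma=(\tilde f,\tilde b,\tilde\sigma)$. The term $\sigma^\infty(\zeta_i)$ is replaced by any $\xi_i\in L^2(\mathcal G_i)$. The boundary conditions are dropped, with $x_0,y_0$ still deterministic. The cost $J(S)$ is given by the same formula as before. The \emph{residuals} are
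\[
e_\Lambda=x_0-\Lambda(y_0),\quad e_\Phi=Y_T-\Phi(X_T),\quad(e_f,e_b,e_\sigma)=\tilde\Gamma-\Gamma(\theta,u),\quad e_i=\xi_i-\sigma^\infty(\zeta_i).
\]
The norm, which is required to be finite, and the \emph{defect} are
\begin{align*}
\|S\|^2&=|x_0|^2+|y_0|^2+\E\Big[\sup_t(|X_t|^2+|Y_t|^2)+\int|Z|^2dt+\sum(|\zeta_i|^2+|\eta_i|^2)\Big],\\
\df(S)^2&=|e_\Lambda|^2+\E\Big[|e_\Phi|^2+\Big(\int(|e_f|+|e_b|)\,dt\Big)^2+\int|e_\sigma|^2dt+\sum|e_i|^2\Big].
\end{align*}
A discrete trial process has the form
\[
x_{k+1}=x_k+h\tilde b_k+\sqrt h\,\tilde\sigma_kw_k,\qquad y'_{k+1}=y_k+h\tilde f_k,\qquad y_{k+1}=y'_{k+1}+\sqrt h\,z_kw_k+\eta_k,
\]
with orthogonal increments $\eta_k$. The same definitions apply, with $\sum h$ in place of $\int dt$ and without $\zeta_i,\xi_i$.

\begin{lem}\label{stab}
There are constants $C$ and $h_0\in(0,1]$, depending only on the data, such that the following holds in the continuous model, and in the discrete model when $h\le h_0$. Every control $u$ has a unique solution $S^u$, and $\|S^u\|\le C$. Every trial process $S$ with control $u$ satisfies
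\begin{equation}\label{apost}
\|S-S^u\|\le C\df(S),\qquad|J(S)-J(S^u)|\le C\big(\df(S)+\df(S)^2\big).
\end{equation}
The constant in the first inequality depends only on $L$ and an upper bound for $T$.
\end{lem}

\begin{proof}
Take two trial processes with the same control, and let hats denote differences. Let $\eps$ be the size of the difference of their residuals, measured as in the defect. The product rule gives
\[
\E\langle\hat X_T,\hat Y_T\rangle-\langle\hat x_0,\hat y_0\rangle=\E\int\langle\hat\Gamma+(\hat e_f,\hat e_b,\hat e_\sigma),\hat\theta\rangle\,dt+\E\sum\langle\hat\sigma^\infty+\hat e_i,\hat\zeta_i\rangle .
\]
This identity is also exact in discrete time, because
\[
\E_k\langle x_{k+1},y_{k+1}\rangle-\langle x_k,y_k\rangle=h\big(\langle\tilde f_k,x_k\rangle+\langle\tilde b_k,y'_{k+1}\rangle+\langle\tilde\sigma_k,z_k\rangle\big).
\]
It follows that
\[
\mathcal D:=D_\Lambda+\E\Big[D_\Phi+\int D\,dt+\sum D_i^\infty\Big]\le C\eps\|\hat S\|.
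\]

We use the standard forward and backward estimates. The backward estimate says that if $|\tilde f|\le C(|Y|+|Z|)+\kappa_t$, then the $(y_0,Y,Z,\zeta,\eta)$ part of the squared norm is at most $C\E[|Y_T|^2+(\int\kappa\,dt)^2]$. In discrete time, with $y'_{k+1}$ in place of $Y$ in the bound on $\tilde f$, it follows for small $h$ from
\[
|y_k|^2+h|z_k|^2+\E_k|\eta_k|^2\le\E_k|y_{k+1}|^2+2h|y_k||\tilde f_k|
\]
and the inequalities of Gronwall and Doob.

In Case 1 the forward estimate gives $|\hat x_0|^2+\E\sup|\hat X|^2\le C(\mathcal D+\eps^2)$. The backward estimate then bounds the rest of $\|\hat S\|^2$ in the same way. In Case 2 we first use the backward estimate with $\kappa=\sqrt{LD}+|\hat e_f|$, and then the forward estimate. In both cases $\|\hat S\|^2\le C(\eps\|\hat S\|+\eps^2)$, so $\|\hat S\|\le C\eps$.

For $\alpha\in[0,1]$, the coefficients $\alpha(\Lambda,\Phi,\Gamma,\sigma^\infty)$ satisfy the assumptions with the same $L$. At $\alpha=0$ the system with any prescribed residuals is solved by martingale representation. Suppose this is possible at $\alpha_0$. Treat $(\alpha-\alpha_0)(\Lambda,\Phi,\Gamma,\sigma^\infty)$, evaluated along a given process, as an additional residual. By the estimate just proved, the resulting map is a contraction when $|\alpha-\alpha_0|$ is below a fixed constant. Finitely many steps reach $\alpha=1$. Comparison with the zero trial process gives $\|S^u\|\le C$. The cost estimate follows from Assumption \ref{A1}(i).
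\end{proof}

Brownian scaling transfers a trial process on $[0,T']$ to $[0,T]$. For trial processes of bounded norm and defect, it changes the defect and the cost by $O(|T'-T|)$ and leaves $\|\eta\|$ unchanged. We may therefore construct trial processes on horizons that tend to $T$.

The next lemma prevents the energy of a solution from concentrating on rare events.

\begin{lem}\label{UI}
Fix $\mu$. The variables
\[
\mathcal E=1+\max_k\big(|x_k|^2+|y_k|^2\big)+\max_k|y'_{k+1}|^2+\sum_kh|z_k|^2,
\]
over all solutions of \eqref{disc} with $h\le h_0$, are uniformly integrable.
\end{lem}

\begin{proof}
Let $\mathcal E_{\ge k}$ be the same expression restricted to the steps from $k$ onward. Given the past, these steps solve \eqref{disc} with the constant map $\Lambda\equiv x_k$. Comparing with zero in Lemma \ref{stab} gives
\begin{equation}\label{cond}
\E_k\mathcal E_{\ge k}\le C(1+|x_k|^2).
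\end{equation}
For large $r$ let $\tau_r=\min\{k:|x_k|>r\}$, with $\min\emptyset=\infty$. Put
\[
F(r)=\E\sum_{\tau_r\le k<N}h(1+|\theta_k|^2),\qquad H(r)=\E[|x_{\tau_r}|^2;\tau_r<\infty].
\]
For $R>r$, \eqref{cond} and the forward equation give
\begin{equation}\label{hole}
F(R)\le CH(R),\qquad H(R)\le2\E[|x_{\tau_r}|^2;\tau_R<\infty]+C\big(F(r)-F(R)\big).
\end{equation}

Fix $r$. We have $|x_{k+1}-x_k|\le c_k(1+|w_k|)$, where $c_k=C\sqrt h(1+|\theta_k|)$ and $\E\sum c_k^2\le C$. By \eqref{cond}, $c_k\le Cr$ for $k<\tau_r$. Hence
\[
\E\sum_{k<\tau_r\wedge N}|x_{k+1}-x_k|^21_{\{|x_{k+1}-x_k|>a\}}\le C\int_{1+|w|>a/(Cr)}(1+|w|)^2\,d\mu ,
\]
which tends to zero as $a\to\infty$. Thus the variables $|x_{\tau_r}|^21_{\{\tau_r<\infty\}}$ are uniformly integrable. Since $\Pp(\tau_R<\infty)\le C/R^2$, the expectation in \eqref{hole} tends to zero uniformly as $R\to\infty$.

Let $F^*$ and $H^*$ denote suprema over $N$ and $u$. Moving $F(R)$ to the left in \eqref{hole} gives $F^*(\infty)\le\vartheta F^*(r)$, with $\vartheta<1$ independent of $r$. Hence $F^*(\infty)=0$, and then $H^*(R)\to0$.

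By \eqref{cond}, the part of $\mathcal E$ from $\tau_R$ onward has mean at most $CH^*(R)$. Before $\tau_R$ the maxima are at most $CR^2$, and
\[
\E\Big(\sum_{k<\tau_R\wedge N}h|z_k|^2\Big)^2\le2\E\sum_{k<\tau_R\wedge N}h|z_k|^2\,\E_k\mathcal E_{\ge k}\le CR^2 .
\]
So $\mathcal E$ is dominated by an $L^2$-bounded variable plus one of arbitrarily small mean.
\end{proof}

\section{Continuous-time limit of the controlled FBS$\Delta$E system}\label{s3}

We first replace blocks of noise by Brownian increments. Revealing the sum of a block in advance gives the later orthogonal increments a drift. The following coupling makes that drift negligible.

\begin{lem}\label{couple}
For every noise law $\mu$ and $\eps>0$ there are an integer $K$ and a random vector $(\omega_1,\dots,\omega_K,G)$ with the following properties. The $\omega_j$ are i.i.d.\ with law $\mu$, the variable $G$ is standard normal, and
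\begin{equation}\label{c1}
\Big\|G-K^{-1/2}\sum_j\omega_j\Big\|_2\le\eps .
\end{equation}
The conditional law $\pi_j$ of $\omega_j$ given $(G,\omega_1,\dots,\omega_{j-1})$ satisfies
\begin{equation}\label{c2}
\Big|\int\psi\,d\pi_j\Big|\le\eps K^{-1/2}\|\psi\|_{L^2(\mu)}\quad\text{for all }\psi\in L^2(\mu;\R^d)\text{ orthogonal to }1\text{ and }w.
\end{equation}
\end{lem}

\begin{proof}
Let $\chi$ be a bounded, $\mu$-centered approximation of the identity function. Let $\xi$ be an independent standard logistic variable, and set
\[
S=K^{-1/2}\sum_j\chi(\omega_j)+\delta\xi .
\]
Since $S$ has a positive density, some strictly increasing function $G$ of $S$ is standard normal. This coupling is optimal for $W_2$. The left side of \eqref{c1} is therefore at most
\[
2\|\chi-w\|_{L^2(\mu)}+C\delta+W_2\Big(\mathrm{Law}\big(K^{-1/2}\textstyle\sum\omega_j\big),\mathcal N(0,1)\Big).
\]
The last term tends to zero as $K\to\infty$.

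Let $q$ be the density of $K^{-1/2}\sum_{i>j}\chi(\omega_i)+\delta\xi$. Then $|q'|\le q/\delta$ and $|q''|\le q/\delta^2$, since these bounds hold for $\delta\xi$ and are preserved by convolution. For $|t|\le\delta$ it follows that
\[
\frac{q(s-t)}{q(s)}\ge\frac13,\qquad\Big|\frac{q(s-t)}{q(s)}-1+t\frac{q'(s)}{q(s)}\Big|\le\frac{2t^2}{\delta^2}.
\]
By Bayes' formula, $\pi_j(dw)$ is proportional to $q(s-\chi(w)/\sqrt K)\mu(dw)$, where $s=S-K^{-1/2}\sum_{i<j}\chi(\omega_i)$. For large $K$, the orthogonality of $\psi$ gives
\[
\Big|\int\psi\,d\pi_j\Big|\le3\Big(\frac{\|\chi-w\|_{L^2(\mu)}}{\delta\sqrt K}+\frac{2\|\chi\|_\infty^2}{\delta^2K}\Big)\|\psi\|_{L^2(\mu)} .
\]
Choose first $\delta$, then $\chi$, and then $K$.
\end{proof}

\begin{prop}\label{lower}
Fix $\mu$ and $\eps_0>0$. For all large $N$ and every discrete control $u$, with orthogonal increments $\eta$, there is a solution $\bar S$ of a model \eqref{cont} such that
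\[
J(\bar S)\le J_N(u)+\eps_0,\qquad\|\bar\eta\|\le\|\eta\|+\eps_0 .
\]
\end{prop}

\begin{proof}
We choose $R$ large, $\rho\le1$ small, $\eps$ small and $N$ large, in that order. We write $o_R$ for a quantity that tends to zero as $R\to\infty$, uniformly in everything else. We write $o_N$ for one that tends to zero as $N\to\infty$, uniformly in $u$, with $R,\rho,\eps$ fixed.

\medskip\noindent\emph{Step 1: Streams of noise.}
Partition $\{|\theta|\le R\}\times U$ into Borel cells of diameter at most $\rho$. Choose a point $s^i=(x^i,y^i,z^i,u^i)$ in each cell, $1\le i\le m$. Put $s_k=(\theta_k,u_k)$. Step $k$ has \emph{type} $i$ if $s_k$ lies in cell $i$, and type $0$ if $|\theta_k|>R$. The type is a function of $w_0,\dots,w_{k-1}$. Let $\iota$ be $h$ times the number of steps of type $0$. Then $\iota\le T$ and $\E\iota\le C/R^2$, so Lemma \ref{UI} gives
\begin{equation}\label{iota}
\E[\mathcal E\iota]=o_R .
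\end{equation}

Take one independent stream of variables for each type. Stream $0$ is i.i.d.\ with law $\mu$. Each other stream consists of independent copies of the block in Lemma \ref{couple}. Let $w_k$ be the next unread element of the stream of its type. Each stream is i.i.d.\ and the choice of stream depends only on elements already read. Hence $(w_k)$ is i.i.d.\ with law $\mu$.

\medskip\noindent\emph{Step 2: A continuous trial process.}
Put $\Delta=Kh$, $B=\lceil N/K\rceil+m$ and $T'=B\Delta=T+o_N$. Place $N$ draws at each of the times $0,\Delta,\dots,B\Delta$. Carry out the steps $k=0,\dots,N-1$ in order, as follows.
\begin{itemize}
\item A step of type $0$ takes $w_k$ from the $w$ component of the next draw.
\item A step of type $i\ge1$ whose stream has an open, unfinished block samples $w_k$ from the appropriate $\pi_j$. It uses the Gaussian component of the next draw to do so.
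\item If the stream has no such block, the step first waits for the next Brownian interval of length $\Delta$. The normalized increment over this interval becomes the variable $G$ of a new block. We call the interval \emph{active of type $i$}.
\end{itemize}
At most $B$ blocks are opened, so all steps are completed by time $T'$. Each variable is generated from its conditional law given the variables revealed before it. The joint law is therefore that of Step 1. The remaining intervals are \emph{idle}, and their total length is at most $\iota+T'-T$.

Start a trial process $S$ at $(x_0,y_0)$. On an active interval of type $i$ use $\tilde\Gamma=\Gamma(s^i)$, $Z=z^i$ and the control $u^i$. On idle intervals and at unused draws, set all parameters to zero and use $u_\circ$. At the draw used by step $k$, let the parameters $(\zeta,\xi,\eta)$ be
\[
\big(\sqrt h\,z_k,\ \sqrt h\,\sigma^\infty(z_k),\ \eta_k\big)\ \text{ for type }0,\qquad(0,\ 0,\ \eta_k-d_k)\ \text{ for the other types}.
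\]
Here $d_k=\int\eta_k(w_0,\dots,w_{k-1},w)\,\pi_j(dw)$ is the conditional mean of $\eta_k$ before the draw. The increment $\eta_k-d_k$ does not depend on the $w$ component of that draw, so it is admissible. Conditional centering does not increase the $L^2$ norm. Hence the orthogonal increments of $S$ have norm at most $\|\eta\|$.

\medskip\noindent\emph{Step 3: Tracking error.}
Let $k(t)$ be the number of steps completed by time $t$. We claim that
\begin{equation}\label{track}
\mathrm{Err}:=\Big\|\sup_t\big|(X_t,Y_t)-(x_{k(t)},y_{k(t)})\big|\Big\|_2\le o_R+C\rho+C_{R,\rho}\,\eps+o_N .
\end{equation}
The difference has four parts.

(a) Steps of type $0$ contribute the drifts $h(b,f)(s_k)$ and the terms $\sqrt h(\sigma(s_k)-\sigma^\infty(z_k))w_k$. Use Cauchy--Schwarz for the former. For the latter use \eqref{rec} and Doob's inequality in the filtration of $(w_k)$. The squared error is at most $C\delta+C_\delta\E[\mathcal E\iota]$ for every $\delta>0$. By \eqref{iota} it is $o_R$.

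(b) In the other steps, replacing $s_k$ by the point $s^i$ of its cell costs $C\rho$, by the same inequalities.

(c) Fix $i\ge1$. The coefficients are now constants bounded by $C_R$. The two accumulated drifts of type $i$ differ by at most $C_R\Delta$. Completed blocks contribute constant multiples of the independent centered variables $\sqrt\Delta(G-K^{-1/2}\sum\omega_j)$. By \eqref{c1} and Doob's inequality, their error is at most $C_R\eps$. An unfinished block contributes at most $C_R$ times the sum of $\sqrt h\sum_j|\omega_j|$ and a Brownian oscillation over time $\Delta$. Each of these is bounded by $\sqrt h$ times the maximum of $O(N)$ copies of a fixed square-integrable variable. Its $L^2$ norm is thus $o_N$.

(d) It remains to sum the $d_k$ of type $i$. By \eqref{c2}, every partial sum within one block satisfies
\begin{equation}\label{dk}
\Big|\sum d_k\Big|^2\le\eps^2\sum_{k\text{ in the block}}\E_k|\eta_k|^2 .
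\end{equation}
Let $\mathcal H_\beta$ be generated by all other streams and the first $\beta$ blocks of stream $i$, including their variables $G$. Consider element $j$ of block $\beta$. Whether it is read, the step $k$ at which it is read, and the function $\eta_k(w_0,\dots,w_{k-1},\cdot)$ are all determined by $\mathcal H_{\beta-1}$ and $\omega_1,\dots,\omega_{j-1}$. Given these variables, $\pi_j$ has mean $\mu$, so $d_k$ has mean zero. The block sums are therefore martingale differences for $(\mathcal H_\beta)$. Doob's inequality and \eqref{dk} bound the error by $3\eps\|\eta\|\le C\eps$.

Summing (c) and (d) over the $m$ types proves \eqref{track}.

\medskip\noindent\emph{Step 4: Defect and cost.}
During an active interval of type $i$, the waiting step $k=k(t)$ has type $i$. Hence
\begin{equation}\label{near}
|(X_t,Y_t,Z_t,u_t)-s^i|\le|(X_t,Y_t)-(x_k,y_k)|+\rho+C_Rh .
\end{equation}
On the idle intervals,
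\[
\E\int_{\rm idle}(1+|X|^2+|Y|^2)\,dt\le C\,\mathrm{Err}^2+C\E[\mathcal E(\iota+T'-T)].
\]
The terminal residual has $L^2$ norm at most $C\,\mathrm{Err}$. The initial residual and those at the draws vanish. Thus $\df(S)$ obeys a bound of the form \eqref{track}.

For the cost, \eqref{rec} and \eqref{iota} show that the steps of type $0$ contribute an error $o_R$. In the other steps, replacing $l(s_k)$ by $l(s^i)$ costs $C\rho$. Replacing the resulting sum by $\int_{\rm active}l(s^i)\,dt$ costs at most $C_Rm\Delta=o_N$. Finally, $\E\int_{\rm active}|s^i|^2dt\le C+o_N$. So \eqref{near} and Cauchy--Schwarz compare this integral with the running cost of $S$, with a constant independent of $R$ for large $N$. The idle and terminal costs are covered by the bounds above. Hence $\df(S)$ and $|J(S)-J_N(u)|$ can both be made arbitrarily small. Rescale to $[0,T]$ and apply Lemma \ref{stab}.
\end{proof}

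We next pass from continuous to discrete time.

\begin{prop}\label{upper}
Let $S$ solve \eqref{cont} and let $\eps>0$. Suppose that $\mu$ is not two-point, or that there are no draws. For all large $N$ there is a discrete control with $J_N(u)\le J(S)+\eps$. If there are no draws, it can be chosen so that also $\|\eta\|\le\eps$.
\end{prop}

\begin{proof}
\emph{Step 1: Elementary approximation.}
Call a variable \emph{elementary} if it is a finite-valued function of finitely many Brownian increments and draws, whose level sets are finite unions of products of intervals. Approximate $(\tilde\Gamma,Z,u)$ in $L^2$ by adapted step processes with elementary values, keeping $u$ in $U$. Approximate $\zeta_i$ and $\xi_i$ by elementary $\mathcal G_i$-measurable variables. Approximate $\eta_i$ by finite sums of terms of the two kinds
\begin{equation}\label{kinds}
\alpha\,\psi(w_i)\ \text{ with }\psi\perp1,w,\qquad\alpha\,\psi(w_i)\chi(g_i)\ \text{ with }\chi\in C_b^2,\ \E\chi(g_i)=0.
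\end{equation}
Here $\psi\in L^2(\mu)$, and $\alpha$ is elementary and $\mathcal G_i$-measurable. By independence, these terms span a dense subspace of the admissible increments.

The defect and cost are continuous in all these parameters. We obtain a trial process $S'$ with arbitrarily small defect and with cost arbitrarily close to $J(S)$. Fix a grid that contains all the times involved.

\medskip\noindent\emph{Step 2: Lotteries.}
If $\mu$ is not two-point, $L^\infty(\mu)$ has dimension at least three. It therefore contains a function $p\perp1,w$ of variance one. For $K$ consecutive steps put $g^K=K^{-1/2}\sum p(w_k)$. Taylor expansion in $p(w_k)/\sqrt K$ gives $|\E_k[\chi(g^K)w_k]|\le C/K$, because the terms of orders zero and one vanish. For $\chi$ as in \eqref{kinds}, set
\[
\chi^K=\chi(g^K)-\E\chi(g^K)-\sum_k\E_k[\chi(g^K)w_k]\,w_k .
\]
This is a sum of $K$ orthogonal increments, and $\|\chi^K-\chi(g^K)\|_2\to0$ as $K\to\infty$.

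\medskip\noindent\emph{Step 3: A discrete trial process.}
Take $K=\lfloor\sqrt N\rfloor$ and reserve $1+K$ consecutive steps for each draw. Allot the other steps to the grid intervals so that the allotted durations converge to their lengths. In the functions that define $S'$, make three substitutions. Replace each Brownian increment by the corresponding sum $\sqrt h\sum w_k$. Replace $w_i$ by the noise of the first reserved step. Replace $g_i$ by the variable $g^K$ of the next $K$ steps.

On unreserved steps use the resulting values of $(\tilde\Gamma,Z,u)$, with $\eta_k=0$. On reserved steps use zero drifts and the control $u_\circ$. At the first reserved step take $\sqrt h\,z_k=\zeta_i$ and $\sqrt h\,\tilde\sigma_k=\xi_i$, and let $\eta_k$ consist of the terms of the first kind in \eqref{kinds}. In the next $K$ steps take $z_k=\tilde\sigma_k=0$, and produce the terms of the second kind with $\chi^K$ in place of $\chi(g_i)$.

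By Donsker's theorem and the central limit theorem, the walks and the $g^K$ converge jointly in law to the Brownian pieces and the $g_i$. They are independent of the $w_i$, whose law is unchanged. For fixed $w_i$, elementary functions are almost everywhere continuous in the Gaussian variables. The squared maxima of the walks are uniformly integrable, by Doob's inequality and the convergence of second moments. Hence the terminal contributions to the cost and defect, and those of the unreserved steps, converge to the corresponding ones for $S'$.

At the first reserved step, \eqref{rec} gives $\sqrt h\,\sigma(\theta_k,u_\circ)-\sigma^\infty(\zeta_i)\to0$ in $L^2$ and $h\,l(\theta_k,u_\circ)-l^\infty(\zeta_i)\to0$ in $L^1$. Its drift residual contributes $O(\sqrt h)$. The other reserved steps have $z_k=0$ and total duration $O(N^{-1/2})$, so they contribute nothing in the limit. Thus the discrete defect and cost converge to those of $S'$.

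Lemma \ref{stab} now gives the cost bound. If there are no draws, the discrete trial process has $\eta=0$, and \eqref{apost} gives the last assertion.
\end{proof}

In some situations a draw can be replaced by a short piece of Brownian motion.

\begin{lem}\label{burst}
(a) Every solution $S$ of \eqref{cont} satisfies $V\le J(S)+C_0\|\eta\|$, where $C_0$ depends only on the data.

(b) If $\sigma^\infty=0$ and $l^\infty=0$, then $V^\mu=V$.

(c) If $\mu$ is two-point, then $V^\nu\le V^\mu$ for every noise law $\nu$.
\end{lem}

\begin{proof}
(a) Delete the $\eta_i$ from $Y$ and keep all other parameters. The resulting trial process has defect at most $C\|\eta\|$ and cost at most $J(S)+C\|\eta\|$.

Now insert two Brownian intervals of length $\delta$ in place of each draw, with zero drifts and the control $u_\circ$. Realize $w_i$ as a nondecreasing function of the first increment. Then $w_i=\int a\,dW$ with $a\ge0$ and $\E\int a^2dt=1$. Indeed, $a$ is the spatial derivative of the heat extension of that function. On this interval put
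\[
Z=a\zeta_i,\qquad\tilde\sigma=\sigma^\infty(Z)=a\sigma^\infty(\zeta_i).
\]
The increments of $X$ and $Y$ equal those at the draw, and $\E\int l^\infty(Z)\,dt=\E l^\infty(\zeta_i)$. The second interval has zero parameters, and its normalized increment supplies $g_i$.

The norm of this process is bounded independently of $\delta$. As $\delta\to0$, the drift residuals on the inserted intervals vanish by Cauchy--Schwarz. The diffusion residuals and the difference between $l$ and $l^\infty$ vanish by \eqref{rec}. Rescale and apply Lemma \ref{stab} in the Brownian model.

(b) Insert the same intervals, without deleting $\eta_i$. Represent $\zeta_iw_i+\eta_i$ as $\int Z\,dW$ over the two intervals, and take $\tilde\sigma=0$. The same estimates apply.

(c) Every function of $w_i$ is affine, so $\E[\eta_i|\mathcal G_i,w_i]=0$. Produce $w_i$ on the first interval as in (a). Then produce $\eta_i$ by a $\nu$-draw with $\zeta=0$, using only its Gaussian component.
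\end{proof}

We can now identify the limit.

\begin{thm}[Limit theorem]\label{limit}
Under Assumptions \ref{A1} and \ref{A2}, for every noise law $\mu$,
\[
\lim_{N\to\infty}V_N^\mu=\begin{cases}V,&\text{if $\mu$ is two-point},\\V^\mu,&\text{otherwise}.\end{cases}
\]
\end{thm}

\begin{proof}
Proposition \ref{upper} gives the upper bound in both cases. Proposition \ref{lower} gives $V^\mu\le\liminf V_N^\mu$. Together with Lemma \ref{burst}(a), it also gives
\begin{equation}\label{key}
V\le J_N(u)+C_0\|\eta\|+o(1)\qquad(N\to\infty),
\end{equation}
uniformly in $u$. For two-point noise $\eta=0$, so $V\le\liminf V_N^\mu$.
\end{proof}

\begin{thm}[A consistent discretization]\label{penalty}
Under Assumptions \ref{A1} and \ref{A2} there is a constant $C_0$, depending only on the data, such that for every noise law and every $\lambda\ge C_0$,
\[
\lim_{N\to\infty}\inf_u\big\{J_N(u)+\lambda\|\eta\|\big\}=V .
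\]
For every $\lambda>0$, all limit points of $\inf_u\{J_N(u)+\lambda\|\eta\|^2\}$ lie in $[V-C_0^2/(4\lambda),V]$.
\end{thm}

\begin{proof}
The lower bounds follow from \eqref{key} and $C_0t\le\lambda t^2+C_0^2/(4\lambda)$. The upper bounds follow from Proposition \ref{upper} without draws.
\end{proof}

The penalty requires no new unknown, since $\|\eta\|^2=\E\sum(|y_{k+1}|^2-|y'_{k+1}|^2-h|z_k|^2)$.

The next result gives two cases in which no penalty is needed. Define the Hamiltonian by $H=\langle b,p\rangle+\langle\sigma,q\rangle+\langle f,r\rangle+l$.

\begin{thm}\label{nogap}
Under Assumptions \ref{A1} and \ref{A2}, $V_N^\mu\to V$ for every noise law in each of the following cases.

(a) $\sigma^\infty=0$ and $l^\infty=0$.

(b) The maps $\Lambda,\Phi$ are affine, $\varphi,\gamma$ are convex and differentiable, and $\Gamma,l$ are differentiable in $\theta$. Moreover, along some Brownian solution $(\theta^*,u^*)$ the adjoint system
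\[
dp=-H_x^*dt+q\,dW,\quad dr=-H_y^*dt-H_z^*dW,\quad p_T=\varphi_x^*-\Phi_x^\top r_T,\quad r_0=-\gamma_y^*-\Lambda_y^\top p_0
\]
has a square-integrable solution in the Brownian filtration for which, $dt\,d\Pp$-almost everywhere,
\begin{equation}\label{suff}
H(\theta,u)-H(\theta^*,u^*)\ge\langle H_\theta^*,\theta-\theta^*\rangle\quad\text{for all }(\theta,u)\in\R^{3d}\times U .
\end{equation}
\end{thm}

Condition \eqref{suff} holds if $U$ is convex, $H$ is convex and differentiable in $(\theta,u)$, and $u^*$ minimizes it. This is the continuous-time form of the sufficient condition in \cite{NMM}.

\begin{proof}
By Theorem \ref{limit} it suffices to show $V^\mu\ge V$. Case (a) is Lemma \ref{burst}(b). In case (b), evaluate \eqref{suff} at $\theta=(0,0,tz)$, divide by $t^2$ and let $t\to\infty$. This gives $l^\infty\ge0$.

Take any solution of \eqref{cont} and apply the product rule to $\langle p,X-X^*\rangle+\langle r,Y-Y^*\rangle$. The draws contribute only centered terms, because $p$ and $r$ are continuous and adapted to $W$. The boundary conditions give
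\[
\E\langle\varphi_x^*,X_T-X_T^*\rangle+\langle\gamma_y^*,y_0-y_0^*\rangle+\E\int(l-l^*)\,dt=\E\int\big(H-H^*-\langle H^*_\theta,\theta-\theta^*\rangle\big)dt\ge0 .
\]
By convexity, $J(u)-J(u^*)\ge\E\sum l^\infty(\zeta_i)\ge0$.
\end{proof}

\section{Classification of the noise laws}\label{s4}

Write $\mu\approx\nu$ if $\lim V_N^\mu=\lim V_N^\nu$ for all data, in all dimensions, that satisfy Assumptions \ref{A1} and \ref{A2}. For $w\sim\mu$ and $p=\Pp(w\ne0)$, let $\mu^\circ$ be the conditional law of $\sqrt p\,w$ given $w\ne0$. It is a noise law without an atom at zero.

\begin{lem}\label{lazy}
$V^\mu=V^{\mu^\circ}$.
\end{lem}

\begin{proof}
Consider a $\mu$-draw at which $Y$ has the increment $\Upsilon=\zeta w+\eta$. Replace it by two $\mu^\circ$-draws at the same time. The Gaussian component of the first selects an event $A$ of probability $p$. The second, $(w^\circ,g)$, supplies $g$ and $w=1_Aw^\circ/\sqrt p$. Split $\Upsilon$ into its two martingale increments. The first is an orthogonal increment. The coefficient of $w^\circ$ in the second is $\zeta^\circ=1_A\zeta/\sqrt p$. By homogeneity,
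\[
\sigma^\infty(\zeta^\circ)w^\circ=\sigma^\infty(\zeta)w,\qquad\E l^\infty(\zeta^\circ)=\E l^\infty(\zeta).
\]
Hence $V^{\mu^\circ}\le V^\mu$.

Conversely, consider a $\mu^\circ$-draw with increment $\Upsilon(w^\circ,g)$ and coefficient $\zeta$. Replace it by repeated $\mu$-draws, stopping at the first one with $w\ne0$. At each attempt use the centered increment $\Upsilon(\sqrt p\,w,g)1_{\{w\ne0\}}$, whose coefficient is $\sqrt p\,\zeta$. The total forward increment is $\sigma^\infty(\zeta)w^\circ$, where $w^\circ=\sqrt p\,w$ at the successful attempt. The expected cost is $\sum_{j\ge0}(1-p)^jp\,\E l^\infty(\zeta)=\E l^\infty(\zeta)$.

Now allow only $K$ attempts per draw, and set all later parameters to zero if they all fail. The numbers of attempts are independent of the simulated solution. As $K\to\infty$, the defect therefore tends to zero and the cost converges. Lemma \ref{stab} gives $V^\mu\le V^{\mu^\circ}$.
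\end{proof}

In the next two statements, $\mu$ is not two-point and has no atom at zero. Put
\begin{gather*}
a_-=\sup\big(\operatorname{supp}\mu\cap(-\infty,0)\big),\qquad a_+=\inf\big(\operatorname{supp}\mu\cap(0,\infty)\big),\\
I=\{a\in[a_-,a_+]:\mu(\{a\})=0\}.
\end{gather*}
Then $I$ is an interval that contains $0$, and $\mu(I)=0$. For a probability measure $M$ with finite second moment, let $a(M)$ and $v(M)$ be its mean and variance. Let $\mathcal M$ be the set of those $M$ for which
\begin{equation}\label{hull}
\big(w-a(M)\big)M(dw)=v(M)\,w\,\mu(dw).
\end{equation}

\begin{lem}\label{struct}
Let $M$ be a random element of $\mathcal M$ with $\E M=\mu$. Let $\pi$ be the law of $a=a(M)$, and put $s=\E a^2$. Then $s\le1$. If $s=1$ then $\pi=\mu$, and if $s=0$ then $M=\mu$ almost surely. Outside $I$, the measure $\pi$ has a density $q$ with respect to $\mu$ such that:
\begin{enumerate}
\item[(i)] $q(w)\ge s(1-a_+/w)$ for $w>a_+$;
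\item[(ii)] $q(w)=s+O(1/w)$ as $w\to\infty$;
\item[(iii)] if $\pi(I\cap(0,\infty))=0$, then $q\ge s$ on $(0,\infty)\setminus I$.
\end{enumerate}
The mirror statements hold on the negative half-line.
\end{lem}

\begin{proof}
With $v=v(M)$ we have $s+\E v=1$. Also $M(I)=0$ almost surely, because $\mu(I)=0$.

If $v=0$, then $M=\delta_a$, and so $a\notin I$. Suppose $v>0$. Comparing signs in \eqref{hull} shows that $\mu$ has no mass strictly between $0$ and $a$. It also has no atom at $a$. Thus $a\in I$, so $M$ has no atom at $a$, and
\[
M(dw)=\frac{vw}{w-a}\,\mu(dw).
\]
The assertions for $s=0$ and $s=1$ follow. Taking expectations gives $\pi|_{I^c}=(1-r)\mu$, where
\[
r(w)=\E\Big[\frac{v}{1-a/w};\,v>0\Big],\qquad w\notin I .
\]
We take $q=1-r$. Since $I$ is bounded and $\E v=1-s$, (ii) follows. Under the hypothesis of (iii) we have $a\le0$ whenever $v>0$, which gives $r\le1-s$ there.

For (i), note that $r\le1$ holds $\mu$-almost everywhere. So there are positive points $w'\notin I$, arbitrarily close to $a_+$, with $r(w')\le1$. The function $t\mapsto\E[v/(1-at);v>0]$ is convex on $[0,1/w']$ and equals $1-s$ at zero. For $w\ge w'$ this gives
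\[
r(w)\le\frac{w'}w+\Big(1-\frac{w'}w\Big)(1-s).
\]
Let $w'$ tend to $a_+$.
\end{proof}

The main step is to show that the noise $\nu$ cannot imitate one step of $\mu$ by many small steps.

\begin{prop}\label{first}
If $\mu\approx\nu$, there are $c\in(0,1]$ and a random element $M$ of $\mathcal M$ with $\E M=\mu$ such that $a(M)/c$ has law $\nu$.
\end{prop}

\begin{proof}
\emph{Step 1: Test problems.}
Put $\kappa(\psi)=\int w\psi(w)\,d\mu$. Let $\psi_0$ be the multiple of $\tanh$ with $\kappa(\psi_0)=1$. Let $\psi_1,\psi_2,\dots$ be Lipschitz functions that are dense in $C_0(\R)$. For each $n$ put $\Psi=(\psi_0,\dots,\psi_n)$, and let $U$ be a cube containing $0$ and the range of $\Psi$.

Take $T=1$ and $d=2(n+1)$, and split vectors as $x=(x^1,x^2)$. Let
\[
b=(0,u),\qquad\sigma=(-z^1,0),\qquad f=0,\qquad\Lambda=0,\qquad\Phi(x)=(x^2,-x^1).
\]
Then $D=|\hat z^1|^2$ and $D_\Phi=0$, so Case 1 holds. Write $[\,\cdot\,]_0$ for the coordinate with index $0$, and put $A=-[x^1]_0$. Use the nonnegative costs
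\[
\varphi=|x^2-\Psi(A)|^2+|x^1+\kappa(\Psi)A|^2,\qquad\gamma=\Big|y^1-\int\Psi\,d\mu\Big|^2,\qquad l=\big(\min\{[z^1]_0,0\}\big)^2 .
\]
Let $\Pi\xi=\sum_k\E_k[\xi w_k]w_k$ be the orthogonal projection onto martingale transforms of the noise. Every solution satisfies $x^1_N=-\Pi x_N^2$ and $y_0^1=\E x_N^2$.

With noise $\mu$, take $u_0=0$ and $u_k=\Psi(w_0)$ for $k\ge1$. At the terminal time $x_N^2=(1-h)\Psi(w_0)$ and $A=(1-h)w_0$, so the cost tends to zero. Since $\mu\approx\nu$, for each $n$ there are $N=N_n$ and a control with cost at most $1/n$ under the noise $\nu$. We work with these controls, let $n\to\infty$, and suppress $n$.

For each $j$, the terminal value $A$ satisfies
\begin{equation}\label{imit}
\E\psi_j(A)\to\int\psi_j\,d\mu,\qquad\|\Pi\psi_j(A)-\kappa(\psi_j)A\|_2\to0 .
\end{equation}
The case $j=0$ shows that $A$ is bounded in $L^2$ and that $\E A^2=\E[A\psi_0(A)]+o(1)$. Since $A$ converges in law to $\mu$, we get $\E A^2\to1$. Thus the law of $A$ converges to $\mu$ in $W_2$.

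Write $A=\sum_{k<N}\zeta_kw_k$. Because of the running cost, replacing $\zeta_k$ by its positive part changes $A$ by $o(1)$ in $L^2$. This preserves \eqref{imit}, so we may assume $\zeta_k\ge0$.

\medskip\noindent\emph{Step 2: Limits of conditional laws.}
Let $M_k$ be the conditional law of $A$ given $w_0,\dots,w_{k-1}$. Its mean is $a_k=\sum_{i<k}\zeta_iw_i$. Let $\tau\le N$ be any stopping time, depending on $n$. If we multiply $A-a_\tau$ by a bounded variable known at time $\tau$, the result is again a martingale transform. Hence
\[
\E_\tau[\psi_j(A)(A-a_\tau)]=\E_\tau[(\Pi\psi_j(A))(A-a_\tau)].
\]
Also $\E_\tau[A(A-a_\tau)]=v(M_\tau)$. So \eqref{imit} gives
\[
\E\Big|\int\psi_j(w)(w-a_\tau)M_\tau(dw)-\kappa(\psi_j)v(M_\tau)\Big|\to0 .
\]
The mean measure $\E M_\tau$ is the law of $A$, which converges in $W_2$. Therefore the laws of $M_\tau$ are tight for the $W_2$ topology, and $a_\tau^2$ is uniformly integrable. Every limit in law $M$ satisfies $\E M=\mu$. By the last display, $M\in\mathcal M$ almost surely.

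\medskip\noindent\emph{Step 3: Small steps make no progress.}
Since $\mu$ is not two-point, it charges $(a_+,\infty)$ or $(-\infty,a_-)$. By Lemma \ref{struct}(i) or its mirror, there are $\delta,c_0>0$, depending only on $\mu$, such that
\begin{equation}\label{tail}
\Pp(|a(M)|>2\delta)\ge c_0\,\E a(M)^2
\end{equation}
for every $M$ as in that lemma. Choose $\eps>0$ with $\delta^{-2}\int_{|w|>\delta/\eps}w^2d\nu\le c_0/2$. Let $\tau$ be the first $k$ for which $\zeta_k>\eps$, or $|a_k|>\delta$, or $k=N$.

If $|a_\tau|>2\delta$, the last step before $\tau$ has $|\zeta_kw_k|>\delta$ and $\zeta_k\le\eps$. Therefore
\[
\Pp(|a_\tau|>2\delta)\le\delta^{-2}\,\E\sum_{k<\tau}\zeta_k^2\int_{|w|>\delta/\eps}w^2d\nu\le\frac{c_0}2\,\E a_\tau^2 .
\]
Passing to the limit and comparing with \eqref{tail}, we see that every limit $M$ has $\E a(M)^2=0$. By Lemma \ref{struct}, $M_\tau\to\mu$ in probability. Since $M_N$ is a Dirac mass and $a_\tau\to0$, it follows that $\Pp(\tau<N,\ \zeta_\tau>\eps)\to1$.

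\medskip\noindent\emph{Step 4: The first large step.}
Append one step with $\zeta_N=0$. Since $\E\zeta_\tau^2\le\E A^2$, a subsequence of $(\zeta_\tau,w_\tau,M_{\tau+1})$ converges in law to some $(\zeta,w,M)$. Here $\zeta\ge\eps$, the variable $w$ has law $\nu$ and is independent of $\zeta$, and $a(M)=\zeta w$. By Step 2, $M\in\mathcal M$. From $\E_\tau M_{\tau+1}=M_\tau\to\mu$ we get $\E[M|\zeta]=\mu$.

For almost every value $c$ of $\zeta$, the conditional law of $M$ given $\zeta=c$ has the required properties. Lemma \ref{struct} gives $c^2\le1$.
\end{proof}

\begin{thm}[Classification]\label{class}
For two noise laws, $\mu\approx\nu$ holds if and only if one of the following is true:
\begin{enumerate}
\item[(a)] both laws are two-point;
\item[(b)] both are supported on exactly three points, one of which is zero;
\item[(c)] $\mu^\circ=\nu^\circ$, and this law is not two-point.
\end{enumerate}
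In particular, two laws without an atom at zero are equivalent if and only if they are equal or both are two-point. Moreover, $V_N^\mu\to V$ for all data if and only if $\mu$ is two-point.
\end{thm}

\begin{proof}
\emph{Sufficiency.} Case (a) follows from Theorem \ref{limit}. In cases (b) and (c), that theorem and Lemma \ref{lazy} show that the limits are $V^{\mu^\circ}$ and $V^{\nu^\circ}$. In case (c) these are the same. In case (b) both $\mu^\circ$ and $\nu^\circ$ are two-point, so the values agree by Lemma \ref{burst}(c).

\emph{Necessity.} Theorem \ref{lq} below, which does not use this section, separates the two-point laws from all others. It also proves the last assertion. So let $\mu\approx\nu$, where neither law is two-point and (b) fails. We may assume that $\mu^\circ$ is not two-point. By sufficiency we may then replace $\mu$ by $\mu^\circ$. We treat the case $\mu((a_+,\infty))>0$; the other case uses the mirror statements. Thus $\mu$ has at least two positive support points.

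Take $c$ and $M$ from Proposition \ref{first}. In Lemma \ref{struct}, $\pi$ is now the image of $\nu$ under $w\mapsto cw$, and $s=c^2>0$. By (i), the measures $\pi$ and $\mu$ are equivalent on $(a_+,\infty)$. Either $\pi$ also charges $(0,a_+]$, or (iii) gives $\pi\ge s\mu$ on $(0,\infty)$. In both cases $\nu$ has at least two positive support points. Hence $\nu^\circ$ is not two-point, and we may replace $\nu$ by $\nu^\circ$.

Proposition \ref{first} now applies in both directions, with scales $c,c'\in(0,1]$. Let $B_\mu$ and $B_\nu$ be the suprema of the two supports. The equivalence of measures just noted gives $cB_\nu=B_\mu$, and likewise $c'B_\mu=B_\nu$. If these suprema are finite, then $cc'=1$.

If they are infinite, put $t_\mu(R)=\int_{w>R}w^2d\mu>0$, and define $t_\nu$ in the same way. By (ii), $t_\nu(R/c)=t_\mu(R)(1+O(1/R))$. Combining this with the reverse relation gives
\[
t_\mu\big(R/(cc')\big)=t_\mu(R)\big(1+O(1/R)\big).
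\]
Suppose $cc'<1$, and iterate from a large $R$. The errors are summable, so $t_\mu$ stays bounded away from zero along a sequence tending to infinity. This contradicts the finiteness of the variance.

Thus $c=1$ in both cases. Then $s=1$, and Lemma \ref{struct} gives $\nu=\pi=\mu$.
\end{proof}

All the problems used to separate inequivalent laws have linear state equations.

\section{Application to a linear-quadratic problem}\label{s5}

We use a scalar state equation of the form considered for energy storage in \cite[Section 4]{NMM}. The stored level is $x$, the anticipated reserve is $y$, and the rate $u$ lies in $U=[-1,1]$. With $T=1$, the system and cost are
\begin{equation}\label{ex}
\begin{gathered}
x_{k+1}=x_k+hu_k-\E_k[y_{k+1}w_k]\,w_k,\qquad y_k=\E_ky_{k+1},\qquad x_0=0,\qquad y_N=x_N,\\
J_N(u)=y_0^2-\E x_N^2 .
\end{gathered}
\end{equation}
Here $b=u$, $\sigma=-z$ and $f=l=0$, so both assumptions hold. Unlike the cost in \cite{NMM}, this cost is indefinite: it equals minus the variance of $x_N$. By Theorem \ref{nogap}, a gap can occur only when the sufficient maximum principle does not apply.

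\begin{thm}\label{lq}
For problem \eqref{ex}, $V=-\frac14$. The discrete values converge to $-\frac14$ for two-point noise and to $-1$ for every other noise law, including the Gaussian law.
\end{thm}

\begin{proof}
In the model \eqref{cont}, put
\[
A=\int_0^1u\,dt,\qquad P=\int_0^1Z\,dW+\sum\zeta_iw_i,\qquad Q=\sum\eta_i .
\]
The variables $P$ and $Q$ are centered and orthogonal. The two equations give $A-P=X_1=y_0+P+Q$. Hence $A-\E A=2P+Q$, and
\[
4\|P\|_2^2+\|Q\|_2^2=\operatorname{Var}A\le1,\qquad J=-\|P\|_2^2-\|Q\|_2^2 .
\]
In the Brownian model $Q=0$, so $J=-\frac14\operatorname{Var}A$. The controls $u_t=\operatorname{sign}(W_\delta)1_{\{t>\delta\}}$, with $\delta\to0$, show that $V=-\frac14$.

With draws we have $J\ge-1$. One draw at time zero and the control $u\equiv\operatorname{sign}(g_1)$ give $P=0$ and $Q=\operatorname{sign}(g_1)$. Thus $V^\mu=-1$. Theorem \ref{limit} completes the proof.
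\end{proof}

For Gaussian noise the responsible control is explicit. Let $m$ be the median of $|w_0|$. Take $u_0=0$ and $u_k=\operatorname{sign}(|w_0|-m)$ for $k\ge1$. Then $z\equiv0$ and $J_N=-(1-h)^2$.

A quadratic cost in $z$ has the same effect. In the same example, take $\sigma=0$ and $l=z^2$. Then $\|P\|_2^2+\|Q\|_2^2\le1$ and $J=-\|Q\|_2^2$, so $V=0$ and $V^\mu=-1$. Neither condition in Theorem \ref{nogap}(a) can therefore be dropped.

\section{Conclusion}\label{s6}

For scalar i.i.d.\ noise and compact control domains, and under Assumptions \ref{A1} and \ref{A2}, the optimal values of fully coupled FBS$\Delta$Es have a continuous-time limit. The limit is the Brownian value for all data exactly when the noise is two-point. Outside two exceptional classes, the limiting values determine the noise law up to its atom at zero and the corresponding rescaling. To approximate a nonconvex Brownian problem, one can use two-point noise or penalize the orthogonal martingale.

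The proofs give no rate of convergence. Rates, vector-valued noise, unbounded control domains and the classification in a fixed state dimension are not treated here.

\end{document}
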